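\documentclass{article}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\ww}{\widehat{\bm w}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\es}{\widehat{\bm\Sigma}}
\newcommand{\esp}{\widehat{\bm\Sigma}'}
\newcommand{\eh}{\bm H'}
\newcommand{\MM}{\bm M}
\newcommand{\cp}{c_{\operatorname{p}}}
\newcommand{\cf}{c_{\operatorname{f}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Compute-Optimal Pretrain--Fine-tune Split\\ in Ridge Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When pretraining and fine-tuning draw on one training budget, one must decide where the first ends and the second begins. For ridge regression trained by gradient descent with $T$ units of compute, Buna, Liu and Rebeschini proved that, for large $T$, there are at most two optimal switching points, each within $1+O(e^{-\delta T})$ of an explicit affine function $s^*+\theta^*T$. We give a short, self-contained proof that covers both of their evaluation geometries at once. Under the same hypotheses it also removes the error term: every optimal switching point is the floor or the ceiling of $s^*+\theta^*T$. The proof compares neighbouring integer allocations. It needs no continuous relaxation of the objective, no derivative estimates and no rate of convergence.
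\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning systems are trained twice, first on upstream data and then on the task of interest. If both stages are paid for from one budget, lengthening either shortens the other. \citet{buna2026} made this trade-off precise for two ridge regression problems with minimisers $\ww$ and $\ww'$. Gradient descent (GD) spends $t$ of the $T$ available units of compute on the first problem and the rest on the second. The displacement $\bm\Delta_t$ made during the second stage is compared with the ideal displacement $\bm\Delta=\ww'-\ww$ through
\[
 f_{\MM}(t)=\|\bm\Delta_t-\bm\Delta\|_{\MM}^2,\qquad t\in\{0,1,\dots,T\},
\]
where $\MM$ is the downstream Hessian $\eh$ or the downstream empirical covariance $\esp$.

Their main result \citep[Theorems 6 and 12]{buna2026} says that, outside degenerate cases and for all large $T$, the function $f_{\MM}$ has at most two minimisers, and each minimiser $t^*$ obeys
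\begin{equation}
\label{eq:known}
 |t^*-(s^*+\theta^*T)|\le 1+Ce^{-\delta T}.
\end{equation}
Here $\theta^*\in(0,1)$, $s^*\in\mathbb R$ and $C,\delta>0$ do not depend on $T$. The proof has seven steps and is carried out once for each geometry. It extends $f_{\MM}$ to real $t$, bounds the errors in the first two derivatives, shows that a critical point exists and is unique in a central interval, locates that point, and rounds it. Since the conclusion concerns integers only, it is natural to ask:
\begin{center}
\emph{Can the optimal split be located without locating a critical point of the relaxation?}
\end{center}

\subsection{Our contributions and proof idea}

\textbf{Localisation without an error term.}
Theorems~\ref{thm:norm} and~\ref{thm:seminorm} show that, under the hypotheses of \citep{buna2026} and with the same $\theta^*$ and $s^*$, every minimiser satisfies
\begin{equation}
\label{eq:new}
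 |t^*-(s^*+\theta^*T)|<1
\end{equation}
once $T$ is large. This implies (\ref{eq:known}) for every $C,\delta>0$. It also implies that there are at most two minimisers, because at most two integers satisfy (\ref{eq:new}).

\textbf{A comparison of neighbouring allocations.}
The triangle inequality keeps all minimisers within a bounded distance of $\theta^*T$. There, a multiple of $\sqrt{f_{\MM}}$ is uniformly close to a fixed function of $s=t-\theta^*T$, which decreases up to $s^*$ and increases afterwards. If $|s-s^*|\ge1$, a unit step towards $s^*$ does not overshoot, so it lowers this function by an amount bounded away from zero. An approximation error that tends to zero, however slowly, cannot undo that gain, and so $t$ is not optimal. Nothing in this argument depends on whether the two Hessians commute.

\subsection{Related work}

\textbf{Compute allocation.}
The closest work is \citep{buna2026}, which contains the only earlier proof of (\ref{eq:known}) that we know of. We take from it the model, the closed form of the iterates, the active eigenspaces, the centring and scaling of the objective, the quadratic equation for $s^*$, and the no-kernel-hitting condition with its burn-in. Its Step 5 also excludes distant allocations by triangle inequalities; our inequality (\ref{eq:envelope}) condenses that step. What is new here is the neighbour comparison, which replaces the perturbation analysis of the derivative. Everything we use is proved below. In a different model, \citet{patel2026} numerically optimise the division of compute among pretraining, supervised fine-tuning and reinforcement learning.

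\textbf{Convergence of minimisers.}
Confining minimisers to a compact set and then passing to a limiting objective is a standard pattern, familiar from the argmax theorem \citep[Section 3.2]{vdvw1996} and from $\Gamma$-convergence \citep{braides2002}. We follow this pattern, with the difference that the feasible grid $\mathbb Z-\theta^*T$ moves with $T$, so the centred minimisers need not converge.

\textbf{Marginal analysis.}
Judging an integer allocation by the effect of one unit of resource is classical; see, for example, \citet{fox1966}. It is also well known that a strictly unimodal function attains its minimum over the integers next to its real minimiser. In \citep{buna2026} this is applied to the relaxation of $f_{\MM}$, whose unimodality near $\theta^*T$ must first be established. We need unimodality only for the limiting function.

\subsection{Notation and organisation of the paper}

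We write $[m]=\{0,\dots,m\}$, use $\norm{\cdot}$ for Euclidean and operator norms, and put $\|\bm x\|_{\MM}=\norm{\MM^{1/2}\bm x}$ for positive semidefinite $\MM$. Section~\ref{sec:settings} fixes the model and Section~\ref{sec:localisation} states the results. Appendix~\ref{app:notation} introduces the rescaled quantities, and Appendix~\ref{app:proofs} contains all proofs.

\section{Problem settings}
\label{sec:settings}

We work in the setting of \citep{buna2026}.

\textbf{Ridge regression and gradient descent.}
Given data $(\bm X,\bm y)\in\mathbb R^{n\times d}\times\mathbb R^n$ and $(\bm X',\bm y')\in\mathbb R^{n'\times d}\times\mathbb R^{n'}$, and penalties $\gamma,\gamma'>0$, let $\ww$ and $\ww'$ minimise, respectively,
\[
 R_{\operatorname{pre}}(\bm w)=\frac{1}{2n}\norm{\bm X\bm w-\bm y}^2+\frac\gamma2\norm{\bm w}^2,\qquad
 R_{\operatorname{fine}}(\bm w)=\frac{1}{2n'}\norm{\bm X'\bm w-\bm y'}^2+\frac{\gamma'}2\norm{\bm w}^2.
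\]
The Hessians are $\bm H=\es+\gamma\bm I$ and $\eh=\esp+\gamma'\bm I$, where $\es=\bm X^\top\bm X/n$ and $\esp=(\bm X')^\top\bm X'/n'$.

One iteration on these objectives costs $\cp$ and $\cf$, respectively. Both costs are positive integers, and the budget is $B=TL$ with $L=\operatorname{lcm}(\cp,\cf)$ and $T$ a positive integer. An allocation $t\in[T]$ buys $k(t)=Lt/\cp$ GD iterations on $R_{\operatorname{pre}}$, which lead from $\bm 0$ to $\bm w_{k(t)}$. The remaining budget buys $\ell(t)=L(T-t)/\cf$ GD iterations on $R_{\operatorname{fine}}$, which lead from $\bm w_{k(t)}$ to $\bm w'_{\ell(t)}$. The two step-sizes satisfy $0<\eta<\norm{\bm H}^{-1}$ and $0<\eta'<\norm{\eh}^{-1}$.

\textbf{Evaluation metrics.}
Put $\bm\Delta=\ww'-\ww$ and $\bm\Delta_t=\bm w'_{\ell(t)}-\bm w_{k(t)}$. For $\MM\in\{\eh,\esp\}$, the objective and its set of minimisers are
\[
 f_{\MM}(t)=\|\bm\Delta_t-\bm\Delta\|_{\MM}^2,\qquad \mathcal T^*=\operatorname*{arg\,min}_{t\in[T]}f_{\MM}(t).
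\]
By the \emph{problem parameters} we mean $L,\cp,\cf,\gamma,\gamma',\es,\esp,\ww,\bm\Delta,\eta,\eta'$. They stay fixed as $T$ grows.

\section{Localisation of the optimal split}
\label{sec:localisation}

One unit of compute acts in the two stages through the matrices
\[
 \bm A=(\bm I-\eta\bm H)^{L/\cp},\qquad \bm Q=(\bm I-\eta'\eh)^{L/\cf}.
\]
Both are symmetric with all eigenvalues in $(0,1)$. They give the following closed form, also found in \citep[Lemma 2]{buna2026}.

\begin{lemma}
\label{lem:closed}
For $t\in[T]$ we have $\ww-\bm w_{k(t)}=\bm A^t\ww$ and
$\bm\Delta_t-\bm\Delta=(\bm I-\bm Q^{T-t})\bm A^t\ww-\bm Q^{T-t}\bm\Delta$.
\end{lemma}

Let $\lambda_1<\lambda_2<\cdots$ and $\lambda'_1<\lambda'_2<\cdots$ list the eigenvalues of $\bm H$ and $\eh$ without repetition, with spectral projectors $\bm P_i$ and $\bm P'_j$. Then $\bm A=\sum_ie^{-\mu_i}\bm P_i$ and $\bm Q=\sum_je^{-\mu'_j}\bm P'_j$, where
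\[
 \mu_i=-\frac L\cp\ln(1-\eta\lambda_i),\qquad \mu'_j=-\frac L\cf\ln(1-\eta'\lambda'_j)
\]
are positive and strictly increasing in their indices. The \emph{active sets} are
\[
 \mathcal I=\{i:\|\bm P_i\ww\|_{\MM}>0\},\qquad \mathcal I'=\{j:\|\bm P'_j\bm\Delta\|_{\MM}>0\}.
\]
When both are non-empty, put $i^*=\min\mathcal I$, $j^*=\min\mathcal I'$, and
\[
 \mu=\mu_{i^*},\qquad \nu=\mu'_{j^*},\qquad
 \bm a=\MM^{1/2}\bm P_{i^*}\ww\ne\bm0,\qquad \bm b=\MM^{1/2}\bm P'_{j^*}\bm\Delta\ne\bm0.
\]
The quadratic
\[
 p(q)=\nu\norm{\bm b}^2q^2-(\nu-\mu)(\bm a^\top\bm b)\,q-\mu\norm{\bm a}^2
\]
has positive leading coefficient and $p(0)<0$. It therefore has exactly one positive root $q^*$, and it is negative on $(0,q^*)$ and positive on $(q^*,\infty)$. The \emph{leading fraction} and the \emph{offset} are
\begin{equation}
\label{eq:constants}
 \theta^*=\frac{\nu}{\mu+\nu}\in(0,1),\qquad s^*=\frac{\ln q^*}{\mu+\nu}.
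\end{equation}
These are the constants of \citep[Appendix A]{buna2026}.

\subsection{Evaluation under the fine-tuning ridge Hessian}

\begin{theorem}[Localisation under the $\eh$ norm]
\label{thm:norm}
Let $\MM=\eh$ and suppose $\mathcal I,\mathcal I'\ne\emptyset$. There is $T_0$, depending only on the problem parameters, such that
\begin{equation}
\label{eq:main}
 \mathcal T^*\subseteq\{\lfloor s^*+\theta^*T\rfloor,\ \lceil s^*+\theta^*T\rceil\}\qquad\text{for all }T\ge T_0.
\end{equation}
In particular, there are then at most two minimisers, and each satisfies (\ref{eq:new}) and hence (\ref{eq:known}).
\end{theorem}

\subsection{Evaluation under the fine-tuning data geometry}

For $\MM=\esp$, the pretraining residual may fall into $\ker\esp$, and localisation can then fail \citep[Proposition 13]{buna2026}. We exclude this over the same burn-in period $K$ as in \citep[Appendix A]{buna2026}. If $\mathcal I=\{i^*\}$, then $K=0$. Otherwise $K$ is the least non-negative integer with
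\begin{equation}
\label{eq:K}
 e^{-\xi K}\sum_{i\in\mathcal I\setminus\{i^*\}}\|\bm P_i\ww\|_{\esp}\le\frac14\norm{\bm a},
 \qquad\text{where }\ \xi=\min_{i\in\mathcal I\setminus\{i^*\}}(\mu_i-\mu)>0.
\end{equation}

\begin{theorem}[Localisation under the $\esp$ seminorm]
\label{thm:seminorm}
Let $\MM=\esp$, suppose $\mathcal I,\mathcal I'\ne\emptyset$, and assume the no-kernel-hitting condition
\begin{equation}
\label{nkh}
 \|\ww-\bm w_{k(t)}\|_{\esp}\ne0\qquad\text{for all }t\in[K].\tag{NKH}
\end{equation}
Then the conclusions of Theorem~\ref{thm:norm} hold, with some $T_0\ge K$ depending only on the problem parameters.
\end{theorem}

\begin{remark}
The spectral gaps that determine $\delta$ in (\ref{eq:known}) now affect only the threshold $T_0$. As in \citep{buna2026}, we do not optimise this threshold. The proof in \citep{buna2026} also describes the critical point of the real-variable relaxation. That description is not part of the localisation theorems, and we neither use nor reprove it.
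\end{remark}

\subsection{Improvement over extreme allocations}

An inequality from the proof also gives the complementary result \citep[Theorem 7]{buna2026}, in both geometries.

\begin{corollary}
\label{cor:improvement}
Assume the hypotheses of Theorem~\ref{thm:norm} or of Theorem~\ref{thm:seminorm}, and fix an integer $N\ge1$. For $\theta\in(0,1)$, put $m(\theta)=\min\{\mu\theta,\nu(1-\theta)\}$ and let $\widehat t$ be an integer nearest to $\theta T$. There are $C_1>0$ and $T_1>2N$, independent of $\theta$, such that for all $T\ge T_1$,
\[
 f_{\MM}(\widehat t\,)\le C_1e^{-2m(\theta)T}\min\{f_{\MM}(t):t\in[T],\ \min(t,T-t)\le N\}.
\]
The rate $m(\theta)$ is largest at $\theta=\theta^*$.
\end{corollary}

\section{Conclusion}

For large budgets, the optimal pretrain--fine-tune split in ridge GD is obtained by rounding $s^*+\theta^*T$ up or down. Two facts about the dynamics drive the proof: fine-tuning contracts, and each residual, divided by its slowest exponential, is a non-vanishing sequence with a non-zero limit. The speed of that convergence is irrelevant, which may make the argument useful for training procedures whose lower-order terms are harder to control.

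\appendix

\section{Additional notation}
\label{app:notation}

For integers $t\ge0$, define the normalised residuals, which do not depend on $T$:
\begin{align*}
 \bm a_t&=e^{\mu t}\MM^{1/2}\bm A^t\ww=\sum_{i\in\mathcal I}e^{-(\mu_i-\mu)t}\MM^{1/2}\bm P_i\ww,\\
 \bm b_t&=e^{\nu t}\MM^{1/2}\bm Q^t\bm\Delta=\sum_{j\in\mathcal I'}e^{-(\mu'_j-\nu)t}\MM^{1/2}\bm P'_j\bm\Delta.
\end{align*}
Put $m^*=\mu\theta^*=\nu(1-\theta^*)$. The rescaled objective, its limiting profile and its envelope are
\[
 F_T(t)=e^{m^*T}\sqrt{f_{\MM}(t)},\qquad
 \varphi(s)=\norm{e^{-\mu s}\bm a-e^{\nu s}\bm b},\qquad
 h(s)=\max\{e^{-\mu s},e^{\nu s}\}.
\]
The set of minimisers of $F_T$ on $[T]$ is $\mathcal T^*$. Whenever $s$ and $t$ appear together, $s=t-\theta^*T$, so that
\begin{equation}
\label{eq:centre}
 \mu t=m^*T+\mu s,\qquad \nu(T-t)=m^*T-\nu s.
\end{equation}

\section{Proofs of the results in Section~\ref{sec:localisation}}
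\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:closed}}

The two gradients are $\bm H(\bm w-\ww)$ and $\eh(\bm w-\ww')$, so a GD iteration multiplies the current error by $\bm I-\eta\bm H$ or by $\bm I-\eta'\eh$. Hence
\[
 \bm w_{k(t)}-\ww=-\bm A^t\ww,\qquad
 \bm w'_{\ell(t)}-\ww'=\bm Q^{T-t}(\bm w_{k(t)}-\ww')=-\bm Q^{T-t}(\bm A^t\ww+\bm\Delta).
\]
Subtract the first identity from the second.\hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{thm:norm} and~\ref{thm:seminorm}}

\noindent\textbf{Step 1: Rescaling.}
In both geometries $\MM^{1/2}$ is a function of $\eh$, so it commutes with $\bm Q$ and with each $\bm P'_j$. Lemma~\ref{lem:closed} and (\ref{eq:centre}) then give
\begin{equation}
\label{eq:F}
 F_T(t)=\norm{e^{-\mu s}(\bm I-\bm Q^{T-t})\bm a_t-e^{\nu s}\bm b_{T-t}},\qquad t\in[T].
\end{equation}
Since $\mu$ and $\nu$ are the smallest active rates, $\bm a_t\to\bm a\ne\bm0$ and $\bm b_t\to\bm b\ne\bm0$ as $t\to\infty$.

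No term of either sequence vanishes. For $\bm b_t$, this follows from $\bm P'_{j^*}\bm b_t=\bm b$. If $\MM=\eh$, then $\bm a_t$ is the image of $\ww\ne\bm0$ under an invertible matrix. If $\MM=\esp$, then $\bm a_t\ne\bm0$ for $t\le K$ by (\ref{nkh}), and $\norm{\bm a_t-\bm a}\le\norm{\bm a}/4$ for $t>K$ by the definition of $K$. Consequently, there are constants $c,D>0$ with
\[
 c\le\norm{\bm a_t}\le D,\qquad c\le\norm{\bm b_t}\le D\qquad\text{for all integers }t\ge0.
\]

\medskip
\noindent\textbf{Step 2: The minimisers lie in a bounded window.}
With $\kappa=(1-\norm{\bm Q})c>0$, we claim that
\begin{equation}
\label{eq:envelope}
 \kappa h(s)-D\le F_T(t)\le 2Dh(s),\qquad t\in[T].
\end{equation}
As $\norm{\bm I-\bm Q^{T-t}}\le1$, the two terms in (\ref{eq:F}) have norms at most $De^{-\mu s}$ and $De^{\nu s}$, which gives the upper bound. If $s\ge0$, the second term has norm at least $ch(s)$ and the first at most $D$. If $s<0$, then $T-t\ge1$, so the first term has norm at least $\kappa h(s)$ and the second at most $D$. This gives the lower bound.

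By (\ref{eq:envelope}), every $t\in\mathcal T^*$ satisfies $\kappa h(s)-D\le F_T(\lfloor\theta^*T\rfloor)\le2De^{\mu}$. Since $h(s)\to\infty$ as $|s|\to\infty$, there is $R\ge1$, independent of $T$, such that
\[
 \mathcal T^*\subseteq W_T:=\{t\in\mathbb Z:|t-\theta^*T-s^*|\le R\}.
\]

\medskip
\noindent\textbf{Step 3: Comparing neighbours.}
Because $0<\theta^*<1$, both $t$ and $T-t$ tend to infinity with $T$, uniformly over $t\in W_T$, while $s$ stays bounded. Thus $W_T\subseteq[T]$ for large $T$. Moreover, $\bm a_t\to\bm a$, $\bm b_{T-t}\to\bm b$ and $\bm Q^{T-t}\to\bm0$ uniformly over $W_T$, so (\ref{eq:F}) yields
\[
 \varepsilon_T:=\max_{t\in W_T}|F_T(t)-\varphi(s)|\longrightarrow0.
\]
Expanding the square and differentiating gives $(\varphi^2)'(s)=2e^{-2\mu s}\,p(e^{(\mu+\nu)s})$. By the signs of $p$ and (\ref{eq:constants}), $\varphi$ is strictly decreasing on $(-\infty,s^*]$ and strictly increasing on $[s^*,\infty)$. Write $\sigma(s)=\operatorname{sign}(s-s^*)$. On the compact set $\{s:1\le|s-s^*|\le R\}$, the function $\varphi(s)-\varphi(s-\sigma(s))$ is therefore positive. It is also continuous there, so it has a minimum $g>0$.

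Choose $T_0$, at least $K$ in the seminorm case, so that $W_T\subseteq[T]$ and $\varepsilon_T<g/2$ for all $T\ge T_0$. This choice depends only on the problem parameters. Let $T\ge T_0$, and let $t\in W_T$ satisfy $|s-s^*|\ge1$. Its neighbour $t-\sigma(s)$ also lies in $W_T$, and
\[
 F_T(t)-F_T(t-\sigma(s))\ge g-2\varepsilon_T>0,
\]
so $t\notin\mathcal T^*$. Together with Step 2, this shows that every minimiser has $|s-s^*|<1$, which is (\ref{eq:main}).\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:improvement}}

By (\ref{eq:centre}), $e^{-m^*T}h(s)=e^{-\min\{\mu t,\,\nu(T-t)\}}$. Multiplying (\ref{eq:envelope}) by $e^{-m^*T}$ and using $|\widehat t-\theta T|\le1/2$, we obtain
\[
 \sqrt{f_{\MM}(\widehat t\,)}\le2De^{(\mu+\nu)/2}e^{-m(\theta)T},\qquad
 \sqrt{f_{\MM}(t)}\ge\kappa e^{-(\mu+\nu)N}-De^{-m^*T}\quad\text{if }\min(t,T-t)\le N.
\]
The lower bound exceeds $\kappa e^{-(\mu+\nu)N}/2$ once $T$ passes a threshold independent of $\theta$. Dividing and squaring proves the inequality. Finally, $m(\theta)$ is the minimum of an increasing and a decreasing function, and the two agree at $\theta^*$.\hfill$\blacksquare$

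\end{document}
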